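# The Exact Price of Decentralization in Multi-Agent State Entropy Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of agents can be pre-trained without rewards by maximizing the entropy of the states it visits. Zamboni, Mutti and Restelli (2025) proposed three such objectives: joint, disjoint and mixture entropy. Their convergence theory lets every agent observe the whole system, while their experiments use local observations. How much entropy does this restriction cost? We answer the question for agents with independent dynamics. For mixture entropy, we find the exact worst-case loss for every number of agents $N$ and of trials $K$. In a single trial it is half a bit for two agents and increases to $0.827$ bits for large teams. It decays as $\Theta(1/K)$, uniformly over state spaces and horizons, and no fixed amount of communication reduces it. For joint entropy, the loss can approach a $1/e$ fraction of an arbitrarily large optimum, even with infinitely many trials. Finally, every Nash equilibrium of the mixture objective is within two bits of the centralized optimum, and this constant is sharp.

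## 1 Introduction

State entropy maximization (Hazan et al., 2019) trains a policy to cover an environment before any task is specified. Zamboni et al. (2025) extended it to Markov games and argued for the *mixture* objective, the entropy of the pooled visits of all agents over a few episodes. Their convergence guarantee requires policies that observe the joint state, and they remark that nothing comparable is known under local information. Their algorithm is nevertheless run with local policies.

Consider drones that survey a region while the wind displaces each of them. A dispatcher who tracks the fleet can redirect one drone when another drifts into its sector. Drones that see only their own paths will sometimes duplicate work. One might expect the resulting loss of entropy to grow with the size of the region, the length of the mission or the number of drones. We show that whether it stays bounded depends on the objective.

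> **Research Questions:**
>
> (**Q1**) How much mixture entropy can a team lose by using only local information?
>
> (**Q2**) Does the joint objective tolerate local information equally well?
>
> (**Q3**) What is guaranteed if the agents only reach an equilibrium?

**Content Outline and Contributions.** Section 3 defines the price of decentralization. Section 4 answers (**Q1**) with an exact formula, which is our main result. Section 5 answers (**Q2**) in the negative, and Section 6 answers (**Q3**) with a second sharp constant. All proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $H$ for Shannon entropy. Logarithms are natural. The symbols $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(c)$ denote binomial and Poisson random variables.

**Interaction Protocol.** A game $\mathcal M$ has $N\ge2$ agents, a common finite local state space $\tilde{\mathcal S}$, finite action sets, and episodes of $T$ states. Unless stated otherwise, all games are transition-independent (Becker et al., 2004).

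**Assumption 2.1 (Independent Dynamics).** The agents' initial states are independent, and $\mathbb P_t(s'\mid s,a)=\prod_i\mathbb P_{i,t}(s_i'\mid s_i,a_i)$.

A game is *stationary* if its kernels do not depend on $t$, as in Zamboni et al. (2025).

A *centralized* policy, in the class $\Pi_{\rm C}$, draws the joint action given the joint history of the current episode. Under a *decentralized* policy, in $\Pi_{\rm D}$, each agent independently draws its action given its own history. Private random memory adds nothing to $\Pi_{\rm D}$, since conditioning on the local history gives an ordinary policy with the same trajectory law.

**Induced Distributions and Objectives.** Run a policy $\pi$ for $K$ independent episodes, called trials. Let $d_K$ be the empirical distribution of the $KT$ joint states and $d_{K,i}$ its $i$-th marginal. Let $\tilde d_K=\frac1N\sum_i d_{K,i}$. The joint, disjoint and mixture objectives are

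$$\zeta_K(\pi)=\mathbb E H(d_K),\qquad \zeta_K^i(\pi)=\mathbb E H(d_{K,i}),\qquad \tilde\zeta_K(\pi)=\mathbb E H(\tilde d_K).$$

For $K=\infty$, each empirical distribution is replaced by its expectation.

## 3 Problem Formulation

The *price of decentralization* of a game is

$$\Delta_K(\mathcal M):=\max_{\pi\in\Pi_{\rm C}}\tilde\zeta_K(\pi)-\max_{\pi\in\Pi_{\rm D}}\tilde\zeta_K(\pi).$$

Both classes have full memory, so $\Delta_K$ isolates the value of observing the other agents. A standard simulation argument shows what a decentralized team can reproduce.

**Lemma 3.1 (Private Simulation).** *For every $\pi\in\Pi_{\rm C}$ there is $\hat\pi\in\Pi_{\rm D}$ under which the agents' trajectories are independent and each has the same law as under $\pi$.*

Decentralization is therefore free for the disjoint objectives and for $\tilde\zeta_\infty$. For finite $K$, one could try to pass through $\tilde\zeta_\infty$ with a concentration bound. This cannot give a bound independent of the game, because $\tilde\zeta_K\le\log(NKT)$ while $\tilde\zeta_\infty$ can equal $\log|\tilde{\mathcal S}|$.

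**Remark 1.** Assumption 2.1 cannot be dropped. Give two agents independent uniform initial states in $[M]$. If the first agent's first action names the other's state, both enter long paths of fresh states. Otherwise both fall into a sink. For $K=1$, the centralized value is at least $\log T$ and the decentralized value is at most $\log3+M^{-1}\log(2T)$.

## 4 An Exact Characterization for the Mixture Objective

> (**Q1**) *How much mixture entropy can a team lose by using only local information?*

Define

$$G_{N,K}(p):=\mathbb E\log\big(1+\mathrm{Bin}(NK-1,p/N)\big)-\mathbb E\log\big(1+\mathrm{Bin}(K-1,p)\big),$$

$$\kappa_{N,K}:=\max_{0\le p\le1}G_{N,K}(p).$$

**Theorem 4.1 (Exact Price of Decentralization).** *For all $N\ge2$ and $1\le K<\infty$,*

$$\sup_{\mathcal M}\Delta_K(\mathcal M)=\kappa_{N,K},$$

*where $\mathcal M$ ranges over $N$-agent games. The supremum is approached by games with identical agents. It is unchanged if decentralized agents may share randomness and exchange $b$ bits per episode, for any fixed $b$.*

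For $K=1$, the function $G_{N,1}$ is increasing, so

$$\kappa_{N,1}=\mathbb E\log\big(1+\mathrm{Bin}(N-1,1/N)\big).$$

This is $\frac12\log2$ for two agents and about $0.430$ for three. Its limit is $\mathbb E\log(1+\mathrm{Poi}(1))\approx0.5734$, or $0.827$ bits. If $\exp(\tilde\zeta_1)$ is read as an effective number of visited states, the best decentralized policy always retains more than $56\%$ of the centralized number.

In the extremal games, $p$ is the fraction of the space that the centralized team covers in one trial. For $K>1$, full coverage need not be the worst case. For example, $G'_{2,2}(1)=\frac18\log\frac{27}{32}<0$.

**Proposition 4.2 (Dependence on the Number of Trials).**

$$\frac{N-1}{3NK}\le\kappa_{N,K}\le\frac{N-1}{NK}.$$

With ten trials, central control is thus worth less than $0.1$ nats in every game. This holds even if those trials visit a negligible part of the state space, so that $\tilde d_K$ is far from its mean.

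The lower bound in Theorem 4.1 uses time-dependent kernels. For large teams, stationary kernels give the same price.

**Proposition 4.3 (Stationary Games).** *Fix $K$. As $N\to\infty$, the constant $\kappa_{N,K}$ increases to*

$$\kappa_{\infty,K}:=\max_{0\le p\le1}\Big\{\mathbb E\log\big(1+\mathrm{Poi}(Kp)\big)-\mathbb E\log\big(1+\mathrm{Bin}(K-1,p)\big)\Big\}.$$

*The supremum of $\Delta_K$ over stationary $N$-agent games has the same limit.*

## 5 A Comparison with the Joint Objective

> (**Q2**) *Does the joint objective tolerate local information equally well?*

Independence maximizes joint entropy for given marginals, which might suggest that decentralization is harmless here. However, $d_K$ averages over time. Independent agents can still move in step, and then their joint state repeats.

**Theorem 5.1 (Price for the Joint Objective).** *In every game and for every $1\le K\le\infty$,*

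$$\max_{\Pi_{\rm D}}\zeta_K\ge(1-1/e)\max_{\Pi_{\rm C}}\zeta_K.$$

*For every $N\ge2$ and $\varepsilon>0$, there are stationary games with arbitrarily large $T$ such that, for all $1\le K\le\infty$ simultaneously,*

$$\max_{\Pi_{\rm C}}\zeta_K\ge\log T,\qquad \max_{\Pi_{\rm D}}\zeta_K\le\big(1-(1-1/N)^N+\varepsilon\big)\log T.$$

The first statement applies the known correlation gap for submodular functions. The second shows that its constant is sharp for joint entropy, and that two agents can already lose nearly $\frac14\log T$. Additional trials do not reduce this loss. This is a reason to prefer the mixture objective that does not depend on ease of estimation.

## 6 Guarantees for Equilibria

> (**Q3**) *What is guaranteed if the agents only reach an equilibrium?*

The algorithm of Zamboni et al. (2025) improves each agent's policy separately. Its natural target is a *Nash equilibrium*: a policy in $\Pi_{\rm D}$ at which no single agent can increase $\tilde\zeta_K$ by changing its local policy.

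**Theorem 6.1 (Equilibria Lose at Most Two Bits).** *Every Nash equilibrium $\pi$ of $\tilde\zeta_K$ satisfies*

$$\max_{\Pi_{\rm C}}\tilde\zeta_K-\tilde\zeta_K(\pi)\le\min\{\log4,\ 3/K\}.$$

*For $K=1$, no constant smaller than $\log4$ is valid for all $N$, even in deterministic stationary games. Moreover, any $\pi,\sigma\in\Pi_{\rm D}$ satisfy*

$$\tilde\zeta_1(\sigma)-\tilde\zeta_1(\pi)\le\log4+\sum_{i\in[N]}\big[\tilde\zeta_1(\sigma^i,\pi^{-i})-\tilde\zeta_1(\pi)\big].\tag{1}$$

Inequality (1) also covers restricted classes of local policies, such as Markovian policies or separately parametrized neural networks. If no agent can gain more than $\varepsilon$ within its class, the team is within $\log4+N\varepsilon$ of the best profile in those classes.

**Limitations.** These results concern the value of optima and equilibria. They do not provide an efficient algorithm, and finite-trials optimization is NP-hard already for one agent (Mutti et al., 2023). The policy in Lemma 3.1 uses memory. For stationary games with fixed $N$, we prove that $\kappa_{N,K}$ is an upper bound but do not claim that it is sharp.

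## 7 Related Works

**State Entropy Maximization.** The three objectives come from Zamboni et al. (2025), who build on the finite-trials theory of Mutti et al. (2023). They study the randomization needed by decentralized Markovian policies, but do not bound the loss in value. De Paola et al. (2025) study concentration and policy gradients for mixture entropy in parallel copies of an MDP, a special case of Assumption 2.1. We know of no earlier sharp comparison of centralized and decentralized policies for these objectives.

**Local Policies under Independent Dynamics.** For time-additive submodular rewards, Chen et al. (2026) efficiently compute local policies with half the centralized value. Zolfimoselo et al. (2026) obtain curvature-dependent factors for submodular trajectory rewards. Zhang et al. (2023) give multiplicative price-of-anarchy bounds. For entropy, a constant-factor guarantee would still allow an unbounded additive loss. Our equilibrium proof sums unilateral deviations, as in Vetta (2002) and Roughgarden (2015).

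**Decoupling and Correlation Gaps.** The closest mathematical result is due to Makarychev and Sviridenko (2018). Let $Y_i\ge0$ be arbitrarily dependent, and let $X_i$ be independent with the same marginals. They prove that $\mathbb E f(\sum_i X_i)\le\mathbb E f(P\sum_i Y_i)$ for convex $f$, where $P\sim\mathrm{Poi}(1)$ is independent of the $Y_i$. See de la Peña et al. (2026) for a recent treatment of second moments.

Combined with Lemma 3.1, their inequality gives $\Delta_K\le\kappa_{\infty,1}$, with no improvement for small $N$ or large $K$. Their extremal example, a uniformly random coordinate vector, also underlies our construction at $p=1$. That example concerns fixed marginals, whereas a lower bound on $\Delta_K$ must defeat every decentralized policy. The new steps here are Lemma A.2, which identifies the extremal law for every $(N,K)$, and games that force all decentralized policies to incur the corresponding loss. The $1-1/e$ argument in Theorem 5.1 is due to Calinescu et al. (2007) and Agrawal et al. (2012).

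## 8 Conclusions and Perspectives

Under independent dynamics, local information costs nothing for disjoint entropy and can cost a constant fraction of joint entropy. For mixture entropy, its worst-case cost is exactly $\kappa_{N,K}=\Theta(1/K)$, and every equilibrium has a loss of at most the same order. Two questions remain open: the exact price for small teams with stationary kernels, and which forms of coupling between the agents' dynamics keep the price bounded.

## A Proofs of the Main Theoretical Results

### A.1 Simulation and Laplace Transforms

**Proof of Lemma 3.1.** Agent $i$ privately samples initial states for fictitious copies of the other agents. At each step, it applies $\pi$ to its real history together with the fictitious ones. It executes its own component of the resulting action and advances the copies using their components and kernels. By Assumption 2.1, this hybrid process has the law induced by $\pi$. Different agents use independent randomness, so their real trajectories are independent. ∎

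Write $\phi(x)=x\log x$ and $I[h]=\int_0^\infty h(\lambda)\lambda^{-2}\,d\lambda$. Note that $I[h(m\,\cdot)]=mI[h]$ for $m>0$. We use the classical identity

$$\phi(x)=I\big[e^{-\lambda x}-1+x(1-e^{-\lambda})\big],\qquad x\ge0\tag{2}$$

(see Merhav and Sason, 2020, for related uses). Both sides are continuous, vanish at $0$ and $1$, and have second derivative $1/x$. Taking $x=2$ gives $I[(1-e^{-\lambda})^2]=\log4$.

For each $x$ the integrand has constant sign, so Fubini's theorem applies whenever $\mathbb E|\phi(X)|<\infty$. For two such nonnegative variables with equal means,

$$\mathbb E\phi(X)-\mathbb E\phi(Y)=I\big[\mathbb Ee^{-\lambda X}-\mathbb Ee^{-\lambda Y}\big].\tag{3}$$

For a policy $\pi$ and a local state $s$, define

$$U_s^\pi(\lambda)=\mathbb Ee^{-\lambda\tilde d_1(s)},\qquad u^\pi_{i,s}(\lambda)=\mathbb Ee^{-\lambda d_{1,i}(s)/N},\qquad m_s^\pi=\mathbb E\tilde d_1(s).$$

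Then $\sum_s m_s^\pi=1$, and $U_s^\pi=\prod_i u^\pi_{i,s}$ for decentralized $\pi$. Jensen's inequality and subadditivity of $x\mapsto1-e^{-\lambda x}$ give, for every policy,

$$1-U_s^\pi\le1-e^{-\lambda m_s^\pi},\qquad 1-U_s^\pi\le\sum_i(1-u^\pi_{i,s}).\tag{4}$$

The Laplace transform of $\tilde d_K(s)$ is $U_s^\pi(\lambda/K)^K$. Summing (2) over states and rescaling therefore gives

$$\tilde\zeta_K(\sigma)-\tilde\zeta_K(\pi)=\frac1K\,I\Big[\sum_s\big((U_s^\pi)^K-(U_s^\sigma)^K\big)\Big].\tag{5}$$

**Lemma A.1.** *If $0\le v(\lambda)\le1-e^{-m\lambda}$, then $I[v^2e^{-(K-1)v}]\le2m/K$.*

*Proof.* Assume $m>0$. We have $1-e^{-y}\le y/(1+y/2)$ for $y\ge0$. Hence, wherever $v>0$,

$$\frac{e^{(K-1)v/2}}{v}\ge\frac1v+\frac{K-1}2\ge\frac1{m\lambda}+\frac K2.$$

The integral is thus at most $\int_0^\infty m^2(1+Km\lambda/2)^{-2}\,d\lambda=2m/K$. ∎

### A.2 The Upper Bound in Theorem 4.1

For $v\in[0,1]$, set

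$$g(v)=(1-v/N)^{NK}-(1-v)^K\ge0.$$

For $p\in(0,1]$, set $w_p(\lambda)=p(1-e^{-\lambda/p})$. Using (3) and the identity $\mathbb E\phi(\mathrm{Bin}(n,r))=nr\,\mathbb E\log(1+\mathrm{Bin}(n-1,r))$, we get

$$I[g(w_p)]=\frac{\mathbb E\phi(\mathrm{Bin}(NK,p/N))-\mathbb E\phi(\mathrm{Bin}(K,p))}{p}=K\,G_{N,K}(p).\tag{6}$$

The next lemma shows that scaled Bernoulli variables are extremal. It uses a sign-change argument of the kind found in Karlin and Novikoff (1963).

**Lemma A.2 (Extremal Law).** *Let $S\ge0$ take finitely many values, and let $v(\lambda)=1-\mathbb Ee^{-\lambda S}$. Then $I[g(v)]\le K\kappa_{N,K}\,\mathbb ES$.*

*Proof.* We first show that $g$ is unimodal. On $(0,1)$, the derivative $g'$ has the sign of

$$\ell(y)=(K-1)\log(1-y)-(NK-1)\log(1-y/N).$$

We have $\ell(0)=0$ and

$$\ell'(y)=\frac{(N-1)(1-Ky)}{(1-y)(N-y)}.$$

So there is $v_*\in(0,1]$ such that $g$ increases on $[0,v_*]$ and decreases on $[v_*,1]$.

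The case $\mathbb ES=0$ is trivial, and otherwise we may rescale to $\mathbb ES=1$. By (6), it suffices to find $p$ such that $g(v)\le g(w_p)$ for all $\lambda$. Let $p_0=\Pr(S>0)$. Jensen's inequality conditional on $S>0$ gives $v\le w_{p_0}\le p_0$. If $p_0\le v_*$, we take $p=p_0$.

Suppose that $p_0>v_*$. Since $v$ increases from $0$ to $p_0$, there is $\lambda_0>0$ with $v(\lambda_0)=v_*$. We have $w_{p_0}(\lambda_0)\ge v_*$, and $w_p(\lambda_0)\to0$ as $p\to0$. Choose $p\in(0,p_0]$ with $w_p(\lambda_0)=v_*$. The derivative of $v-w_p$ has the sign of

$$\psi(\lambda)=\log\mathbb E[Se^{-\lambda S}]+\lambda/p.$$

This function is convex and $\psi(0)=0$. Since $v-w_p$ vanishes at $0$ and $\lambda_0$, Rolle's theorem gives a zero $\lambda_1\in(0,\lambda_0)$ of $\psi$. By convexity, $\psi\le0$ on $[0,\lambda_1]$ and $\psi\ge0$ afterwards. It follows that

$$v\le w_p\le v_*\ \text{ on }[0,\lambda_0],\qquad v\ge w_p\ge v_*\ \text{ on }[\lambda_0,\infty).$$

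On both intervals, unimodality gives $g(v)\le g(w_p)$. ∎

Now take $\pi\in\Pi_{\rm C}$ and its simulation $\hat\pi$, and let $v_s=1-U_s^\pi$. The arithmetic–geometric mean inequality and (4) give

$$U_s^{\hat\pi}=\prod_i u^\pi_{i,s}\le(1-v_s/N)^N.$$

By (5) and Lemma A.2,

$$\tilde\zeta_K(\pi)-\tilde\zeta_K(\hat\pi)\le\frac1K\sum_s I[g(v_s)]\le\kappa_{N,K}\sum_s m_s^\pi=\kappa_{N,K}.\qquad∎$$

### A.3 The Lower Bound in Theorem 4.1

**A formula for the objective.** Consider a game whose local states are divided into *types* and $n$ *sites*. Suppose that, under every policy, each agent starts at a type and spreads its remaining $T-1$ steps evenly over exactly $L$ sites. Let $C$ count the agent–trial pairs that visit a uniformly random site. Its average over sites is always $NKL/n$.

Conditional on the trajectories, the pooled site visits have entropy $\log(NKL)-\mathbb E\phi(C)/\mathbb EC$. Types and sites are disjoint, so the chain rule gives

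$$\tilde\zeta_K(\pi)=c_0-\frac{T-1}{T}\,\frac{\mathbb E\phi(C)}{\mathbb EC},\tag{7}$$

where $c_0$ does not depend on $\pi$.

**Sites and plans.** Fix a rational $p=k_1/k_2\in(0,1]$ and an integer $M$. Choose disjoint subsets $\Omega_1,\dots,\Omega_N$ of $\Omega=[Nk_2]$, each of size $k_1$. The types are $[M]$. Call the elements of $\Theta=[M]^N$ *profiles*. The sites are the vectors $x\in\Omega^\Theta$.

A *plan* is a pair $(\theta,j)\in\Theta\times[N]$, and its region is

$$R_{\theta,j}=\{x:x_\theta\in\Omega_j\}.$$

Every region has density $p/N$ and size $L=k_1(Nk_2)^{|\Theta|-1}\ge|\Theta|$. Different regions with the same profile are disjoint. Regions with distinct profiles are mutually independent events for a uniform site.

Join each plan to the sites in its region. In this bipartite graph, plans have degree $L$ and sites have degree at most $|\Theta|\le L$. By König's theorem, a bipartite graph of maximum degree $L$ has a proper edge coloring with $L$ colors. The coloring enumerates each region as $x_{\theta,j}(1),\dots,x_{\theta,j}(L)$, so that at each index distinct plans occupy distinct sites.

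**Dynamics.** Let $T=L+1$. Each agent starts at a uniform type $\tau$. Its first action names a plan $(\theta,j)$. The coordinate $\theta_j$ is overwritten by $\tau$, and the agent moves to the first site of the resulting plan. Later actions have no effect. At time $l+1$, for $l<L$, the kernel sends $x_{\theta,j}(l)$ to $x_{\theta,j}(l+1)$ and fixes all other states. This is well defined because of the coloring.

The agents are identical. Each visits exactly one region, whose profile has the agent's type as a coordinate. Formula (7) applies with $\mathbb EC=Kp$.

**A centralized policy.** Agent $i$ selects $((\tau_1,\dots,\tau_N),i)$. The regions in one trial are then disjoint, with total density $p$. The $K$ profiles are distinct with probability at least $1-K^2/M$. Conditional on this event, $C\sim\mathrm{Bin}(K,p)$.

**Any decentralized policy.** Allow a communication protocol with at most $2^b$ transcripts per episode. Condition on all private and shared randomness, which is independent of the types. For each agent–trial pair $\alpha$, the profile it uses belongs to a list of at most $2^b$ profiles determined by $\tau_\alpha$.

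If another pair $\beta$ uses the same profile, then $\tau_\beta$ is a coordinate of a member of that list. The types are independent, so this has probability at most $2^bN/M$. All $NK$ profiles are therefore distinct with probability at least $1-2^bN^3K^2/M$. Conditional on this event, $C\sim\mathrm{Bin}(NK,p/N)$.

Since $0\le\phi(C)\le\phi(NK)$, the exceptional events change (7) by $O(1/M)$, uniformly over policies. Also $T\to\infty$ as $M\to\infty$. By (6) and (7), the gap is at least $G_{N,K}(p)-o(1)$. Continuity in $p$ completes the proof. ∎

### A.4 Proofs of Propositions 4.2 and 4.3

**Proof of Proposition 4.2.** Let $\beta=1-1/N$ and $a=(1-v/N)^N$. We have $a\le e^{-v}$. The Bonferroni inequalities give $0\le a-(1-v)\le\beta v^2/2$. Therefore

$$g(v)\le Ka^{K-1}\big(a-(1-v)\big)\le\tfrac12K\beta\,v^2e^{-(K-1)v}.$$

Since $w_p\le1-e^{-\lambda}$, Lemma A.1 and (6) give $G_{N,K}(p)\le\beta/K$.

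For the lower bound, (6) gives $G_{N,K}(1)=\mathbb E\phi(1+Y)$, where $Y=\mathrm{Bin}(NK,1/N)/K-1$. The fourth derivative of $\phi$ is positive, so $\phi(1+y)\ge y+y^2/2-y^3/6$ for $y\ge-1$. The moments are $\mathbb EY=0$, $\mathbb EY^2=\beta/K$ and $\mathbb EY^3=\beta(1-2/N)/K^2\le\beta/K$. Hence $G_{N,K}(1)\ge\beta/(3K)$. ∎

**Proof of Proposition 4.3.** As $N$ grows, $(1-v/N)^N$ increases to $e^{-v}$. Also $\mathbb E\phi(\mathrm{Poi}(c))=c\,\mathbb E\log(1+\mathrm{Poi}(c))$. By (3), (6) and monotone convergence, $G_{N,K}(p)$ increases to the expression in braces, which we call $G_{\infty,K}(p)$. Taking suprema over $p$ proves the first claim.

For the second, fix $p\in(0,1)$ and $M\ge2$. Take $M$ blocks, each of $r=\lceil N/(pM)\rceil$ absorbing sites. Each agent starts at a uniform type in $[M]$ and chooses any site in the corresponding block. This game is stationary. Formula (7) applies with $L=1$ and $c:=\mathbb EC=NK/(Mr)$, which tends to $Kp$ as $N\to\infty$.

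A centralized policy can spread the agents of each block as evenly as possible over a uniformly random ordering of its sites. The count at a given site in one trial is then at most $M$. By the law of large numbers, it converges in law to a Bernoulli variable of mean $p$. Thus $\mathbb E\phi(C)\to\mathbb E\phi(\mathrm{Bin}(K,p))$.

Under a decentralized policy, the count at each site is a sum of independent Bernoulli variables with parameters $\rho\le1/M$. Put $z=1-e^{-\lambda}$. Bernoulli's inequality gives $1-\rho z\ge(1-z/M)^{M\rho}$. Multiplying these bounds and applying Jensen's inequality over sites yields

$$\mathbb Ee^{-\lambda C}\ge(1-z/M)^{Mc}\ge e^{-cz}-cz^2/M.$$

The last step uses $\log(1-y)\ge-y-y^2$ on $[0,1/2]$. By (3),

$$\mathbb E\phi(C)\ge\mathbb E\phi(\mathrm{Poi}(c))-\frac{c\log4}{M}.$$

Hence $\liminf_N\Delta_K\ge\frac{T-1}{T}\big(G_{\infty,K}(p)-M^{-1}\log4\big)$. Let $M,T\to\infty$ and take the supremum over $p$. Theorem 4.1 gives the matching upper bound. ∎

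### A.5 Proof of Theorem 5.1

**The guarantee.** Let $K$ be finite. An agent's $K$ state trajectories define a function $[K]\times[T]\to\tilde{\mathcal S}$. For a set $A$ of such functions, let $f(A)$ be their joint entropy at a uniform argument. This set function is monotone and submodular. Write $f(y\mid A)=f(A\cup\{y\})-f(A)$.

Let $Y=(Y_i)$ and $X=(X_i)$ be the functions generated by independent runs of $\pi$ and $\hat\pi$. Let $J$ contain each agent independently with probability $\gamma$, and set $F(\gamma)=\mathbb Ef(X_J)$. Then

$$F'(\gamma)=\sum_i\mathbb Ef(X_i\mid X_{J\setminus i})=\sum_i\mathbb Ef(Y_i\mid X_{J\setminus i})\ge\sum_i\mathbb Ef(Y_i\mid X_J)\ge\mathbb Ef(Y)-F(\gamma).$$

Since $F(0)=0$, integration gives $\zeta_K(\hat\pi)=F(1)\ge(1-1/e)\zeta_K(\pi)$. Letting $K\to\infty$ for fixed $\pi$ covers infinite trials.

**The example.** Use the types, plans and first-action rule of Appendix A.3, with $k_1=k_2=1$. The $n$ sites now serve only as labels. Assign them distinct primes $q_x\in[q,2^nq]$, which exist by Bertrand's postulate. Each plan $(\theta,j)$ leads to its own deterministic cycle, of length $\prod_{x\in R_{\theta,j}}q_x$. This game is stationary. Set $T=\prod_x q_x$.

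Under the centralized policy of Appendix A.3, the regions partition the sites. The cycle lengths are then pairwise coprime with product $T$, so each episode visits $T$ distinct joint states. Concavity of entropy gives $\zeta_K\ge\log T$ for every $K$.

Now take any decentralized policy, and let $Z$ be the tuple of plans in one episode. It determines the types and the whole state trajectory. That trajectory contains at most $1+\prod_{x\in R}q_x$ distinct joint states, where $R$ is the union of the regions.

With probability at least $1-N^3/M$, the $N$ profiles are distinct. In that case $|R|=\alpha n$, where $\alpha=1-(1-1/N)^N$. Conditioning on $Z$ gives

$$\zeta_K\le\zeta_\infty\le N\log(NM^N)+\log2+\alpha n\log(2^nq)+\frac{N^3}{M}\log T.$$

Since $\log T\ge n\log q$, it suffices to fix $M>2N^3/\varepsilon$ and let $q\to\infty$. ∎

### A.6 Proof of Theorem 6.1

**Summing deviations.** Fix $\pi\in\Pi_{\rm D}$ and $\sigma\in\Pi_{\rm C}$. Let $\hat\sigma$ be given by Lemma 3.1, with $\hat\sigma=\sigma$ if $\sigma$ is decentralized. Suppress $s$ and $\lambda$, and write $U=U_s^\pi$, $W=U_s^\sigma$, $u_i=u_{i,s}^\pi$ and $\hat u_i=u_{i,s}^\sigma$.

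Suppose that agent $i$ switches to $\hat\sigma^i$ with probability $\eta$, independently in each episode. This replaces $u_i$ by $(1-\eta)u_i+\eta\hat u_i$. The integrand in (5) is then a polynomial in $\eta$ that is integrable for every $\eta\in[0,1]$. Its coefficients are therefore integrable, and the derivative of the objective at $\eta=0$ is

$$D_i=I\Big[\sum_s U^K\,\frac{u_i-\hat u_i}{u_i}\Big].$$

At an equilibrium, $D_i\le0$. For $K=1$ and any $\pi$, linearity gives $D_i=\tilde\zeta_1(\hat\sigma^i,\pi^{-i})-\tilde\zeta_1(\pi)$.

By (4) and $u_i\le1$, we have $\sum_i(1-\hat u_i)/u_i\ge1-W$. Since $U=\prod_i u_i$, we also have $\sum_i(1/u_i-1)\le1/U-1$. Consequently,

$$U\sum_i\frac{u_i-\hat u_i}{u_i}\ge U(1-W)-(1-U)=(U-W)-(1-U)(1-W).$$

Together with (5), this gives

$$\tilde\zeta_K(\sigma)-\tilde\zeta_K(\pi)-\sum_iD_i\le I\Big[\sum_s Q(U,W)\Big],\tag{8}$$

where

$$Q(U,W)=\frac{U^K-W^K}{K}-U^{K-1}(U-W)+U^{K-1}(1-U)(1-W).$$

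Convexity of $y\mapsto y^K$ implies

$$Q(U,W)\le U^{K-1}(1-U)(1-W).\tag{9}$$

**The bound $\log4$.** Let $\bar m_s=(m_s^\pi+m_s^\sigma)/2$. By (4), (9) and log-concavity of $1-e^{-y}$,

$$Q\le(1-e^{-\lambda m_s^\pi})(1-e^{-\lambda m_s^\sigma})\le(1-e^{-\lambda\bar m_s})^2.$$

The right side of (8) is thus at most $\sum_s\bar m_s\log4=\log4$. This proves (1) and the first equilibrium bound.

**The bound $3/K$.** For $K\le2$, it follows from $\log4<3/2$. For $K\ge3$, we have $\partial_WQ=U^K-W^{K-1}$, so $Q(U,\cdot)$ is maximized at $W_*=U^{K/(K-1)}$. Apply (9) at $W_*$ and use $1-W_*\le\frac K{K-1}(1-U)$. This gives

$$Q(U,W)\le\frac K{K-1}(1-U)^2e^{-(K-1)(1-U)}.$$

By (4) and Lemma A.1, the right side of (8) is at most $2/(K-1)\le3/K$.

**Sharpness.** Take disjoint deterministic cycles $\Gamma_1,\dots,\Gamma_{N+1}$ with $|\Gamma_j|=4^{\min(j,N)}$, and let $T=1+4^N$. Agent $i$ starts at its own initial state, outside the cycles, and chooses to enter $\Gamma_i$ or $\Gamma_{i+1}$. Up to an additive constant, $\tilde\zeta_1$ is $(T-1)/T$ times the entropy of the pooled cycle visits.

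Suppose that each agent $i$ chooses $\Gamma_i$. For $i<N$, agents $i$ and $i+1$ contribute

$$\tfrac1N\log(N4^i)+\tfrac1N\log(N4^{i+1})$$

to that entropy. If agent $i$ switches, they contribute $\frac2N\log(N4^{i+1}/2)$, which is the same number. Agent $N$ is indifferent because $|\Gamma_N|=|\Gamma_{N+1}|$. The single-trial objective is linear in each agent's randomization, so this profile is a Nash equilibrium.

If all agents switch together, the objective increases by

$$\frac{T-1}{T}\cdot\frac{N-1}{N}\,\log4,$$

which tends to $\log4$ as $N\to\infty$. ∎
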